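# THE FLIP PROBABILITY OF RANDOM PROJECTION IS ASYMPTOTICALLY OPTIMAL AMONG NONLINEAR MAPS OF LIMITED PRECISION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian random projection from $\mathbb R^d$ to $\mathbb R^k$ reverses the sign of the dot product of two $\theta$-separated vectors with a probability $f_k(\theta)$ computed by Durrant and Kabán. We prove that no other random pair of maps has a smaller worst-case flip probability, up to an additive error which vanishes uniformly in $\theta$ as $k$ and $d/k$ grow. The maps may be nonlinear, discontinuous, and different for the two vectors. The one restriction concerns precision: images whose cosine is at most $\eta_k$ in absolute value count as flipped, where $\log(1/\eta_k)=o(k^{1/5})$. If also $\eta_k=o(k^{-1/2})$, it follows that the least dimension which preserves signs at margin $\gamma\to0$, with a fixed error probability $\delta<1/2$, is $(\Phi^{-1}(1-\delta)^2+o(1))/\gamma^2$.

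The main tool is a central limit theorem for the dot product of two independent random vectors in $\mathbb R^N$, assuming only that their lengths are at most $\exp(o(N^{1/5}))$. After conditioning on $o(N)$ bits of information and on one of the vectors, the dot product, blurred by unit Gaussian noise, is asymptotically normal.

*Mathematics Subject Classification.* Primary 60D05; Secondary 60F05, 68Q32.

*Key words and phrases.* sign random projections, dimensionality reduction, probabilistic sign-rank, stochastic localisation.

## 1. Statement of Theorems and Proof

Write
$$f_k(\theta)=\frac{\int_0^\theta\sin^{k-1}(x)\,dx}{\int_0^\pi\sin^{k-1}(x)\,dx}$$
for the flip probability of Gaussian random projection [8], and $\Phi$ for the standard normal distribution function. Fix tolerances $\eta_k\in(0,1)$ with
$$\log(1/\eta_k)=o(k^{1/5}),$$
for example $\eta_k=\exp(-k^{1/6})$. Given maps $\varphi,\psi$ into $\mathbb R^k$, we say that a pair $(\mathbf n,\mathbf m)$ *misses* the sign $\sigma=\pm1$ if
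$$\sigma\,\varphi(\mathbf n)^T\psi(\mathbf m)\le\eta_k\|\varphi(\mathbf n)\|\,\|\psi(\mathbf m)\|.$$
The pair is *flipped* if it misses the sign of $\mathbf n^T\mathbf m$. All maps are measurable, and random maps are jointly measurable.

**Theorem 1** (Optimality of the Flip Probability). *There is a sequence $\varepsilon_k\to0$, depending only on the tolerances, with the following properties.*

(1) *Let $d\ge1$ and $\theta\in[0,\pi/2]$. Let $\mathbf n,\mathbf z\sim\mathcal N(0,I_d)$ and a uniform sign $\sigma$ be independent, and put $\mathbf m=\sigma\mathbf n\cos\theta+\mathbf z\sin\theta$. Then for all $\varphi,\psi:\mathbb R^d\to\mathbb R^k$:*
$$\Pr[(\mathbf n,\mathbf m)\text{ misses }\sigma]\ge f_k(\theta)-\varepsilon_k.\tag{1.1}$$

(2) *Let $k<d$ and $\theta\in[0,\pi/2)$. For every random pair of maps $(\varphi,\psi)$ from the unit sphere of $\mathbb R^d$ to $\mathbb R^k$:*
$$\sup_{|\mathbf n^T\mathbf m|\ge\cos\theta}\Pr[(\mathbf n,\mathbf m)\text{ is flipped}]\ge f_k(\theta)-\varepsilon_k-25(k/d)^{1/4}.\tag{1.2}$$

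(3) *Suppose also that $\eta_k\sqrt k\to0$. Then for Gaussian random projection the supremum in (1.2) is at most $f_k(\theta)+o(1)$. Fix $\delta\in(0,1/2)$, and let $k^*(\gamma,\delta)$ be the least $k$ such that, for every $d$, some random pair of maps makes this supremum at most $\delta$ when $\cos\theta=\gamma$. Then:*
$$\lim_{\gamma\to0}\gamma^2k^*(\gamma,\delta)=\Phi^{-1}(1-\delta)^2.\tag{1.3}$$

We derive this from the next theorem. There $\mathsf H$ and $\mathsf I$ denote entropy and mutual information in nats, $\|\cdot\|_F$ is the Frobenius norm, and $J(p)=\Phi'(\Phi^{-1}(p))$. The function $J$ is continuous and concave on $[0,1]$, and symmetric about $1/2$.

**Theorem 2** (Normality of Dot Products).

(1) *Fix $r$ and let $N\to\infty$. Let $U\in\mathbb R^N$ and $V\in\mathcal M_{N\times r}$ be independent, with $\|U\|,\|V\|_F\le M$, where $M\ge1$ and $\log M=o(N^{1/5})$. Put $F=V^TU+Z$, with $Z\sim\mathcal N(0,I_r)$ independent of both.*

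*There are a discrete random variable $A$, generated from $U$ and fresh randomness, and a random variable $B$, generated from $(A,V)$ and fresh randomness, such that*
$$\mathsf H(A)+\mathsf I(V;B\mid A)=o(N)$$
*and the following holds. Let $\bar F=\mathrm E[F\mid U,A,B]$ and $G=\mathrm E[(F-\bar F)(F-\bar F)^T\mid A,B]$. Then the 2-Wasserstein distance between $\mathcal N(0,I_r)$ and the law of $G^{-1/2}(F-\bar F)$ given $(U,A,B)$ tends to zero in probability.*

(2) *Let $X,Y\sim\mathcal N(0,I_d)$ be independent. Let $u,v:\mathbb R^d\to\mathbb Z^k$ take values of length at most $M_k$, where $\log M_k=o(k^{1/5})$, and put $\mathcal E=\{u(X)^Tv(Y)>0\}$. Then, uniformly in $d$, $u$ and $v$:*
$$\mathrm E[X^TY\,\mathbf 1_{\mathcal E}]\le\sqrt k\,\big(J(\Pr[\mathcal E])+o(1)\big).\tag{1.4}$$

### 1.1. Outline of proof and preliminaries

Inequality (1.4) limits how fast the probability of an acute image can grow with the correlation of the two vectors. Integrating it gives Theorem 1.

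If the dot product of the images and $X^TY$ were jointly normal, (1.4) would follow from the Cauchy–Schwarz inequality and the fact that the former has rank $k$. For general maps they are far from normal. Part 1 of Theorem 2 restores normality by conditioning, and the conditioning reveals too little about $X$ and $Y$ to affect the estimate.

To obtain normality, we choose $A$ so that all quadratic forms in $U$ concentrate. We then observe $V$ in Gaussian noise until a further observation hardly changes the variance of $F$. Exponentially tilting the conditional law of $F$ amounts to translating the last observation along $U$, and this translation is almost undetectable when $U$ is unknown. So all the tilts have nearly the same variance, which characterises the normal law.

Throughout, $C$ is an absolute constant whose value may change. We use three known facts.

*Chaining* ([20], Theorem 2.6.4 and Corollary 2.2.8). A finite class of events of VC dimension at most $k$ has, for $0<\epsilon\le1$, an $\epsilon$-net of size at most $(2/\epsilon)^{Ck}$ in the $L^2$ distance between indicators. Suppose $(\mathcal Z_S)$ is a centred Gaussian process on this class whose increments have standard deviation at most that distance. Then:
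$$\mathrm E\sup_{\|\mathbf 1_S-\mathbf 1_{S'}\|_2\le\epsilon}|\mathcal Z_S-\mathcal Z_{S'}|\le C\epsilon\sqrt{k\log(2/\epsilon)},\qquad \mathrm E\sup_S\mathcal Z_S\le C\sqrt k.\tag{1.5}$$

*Gaussian observations* (see [9, 10]). Let $\zeta$ be a bounded centred random vector, and let $\omega=\tau\zeta+\sqrt\tau W$ with $W$ an independent standard Gaussian. The derivative in $\tau$ of $\mathrm E\operatorname{tr}\operatorname{Cov}(\zeta\mid\omega)$ is $-\mathrm E\|\operatorname{Cov}(\zeta\mid\omega)\|_F^2$, and:
$$\mathsf I(\zeta;\omega)\le\frac\tau2\,\mathrm E\|\zeta\|^2,\qquad\int_0^\infty\mathrm E\|\operatorname{Cov}(\zeta\mid\omega)\|_F^2\,d\tau\le\mathrm E\|\zeta\|^2.\tag{1.6}$$

*The projected angle.* For a Gaussian matrix $R$, resolve $R\mathbf m$ along and across $R\mathbf n$. The angle $\theta_R$ between them then satisfies, in distribution,
$$\cot\theta_R=(\chi_k\cot\theta+W)/\chi_{k-1},\tag{1.7}$$
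where $W\sim\mathcal N(0,1)$ and the two chi variables are independent. Hence $f_k(\theta)=\mathrm E\,\Phi(-\chi_k\cot\theta)$. As a function of $L=\sqrt k\cos\theta$ this is monotone and tends pointwise to $\Phi(-L)$, so:
$$\sup_{0\le\theta\le\pi/2}|f_k(\theta)-\Phi(-\sqrt k\cos\theta)|\to0.\tag{1.8}$$

Four elementary estimates, (A.1)–(A.4), are proved in the Appendix.

### 1.2. Proof of Theorem 1

*Proof of part 1.* Rescale the nonzero values of $\varphi$ and $\psi$ to length $2\sqrt k/\eta_k$, and round their coordinates to the nearest integers. This gives maps $u,v$ into $\mathbb Z^k$ with lengths at most $3\sqrt k/\eta_k$. The relative rounding error is at most $\eta_k/4$. Therefore $u^Tv$ has the sign of $\varphi^T\psi$ whenever the cosine of the original images exceeds $\eta_k$ in absolute value.

Let $p(\rho)=\Pr[u(X)^Tv(Y)>0]$ for jointly Gaussian standard vectors with $\mathrm E[XY^T]=\rho I$. For $\rho=\cos\theta$, the probability in (1.1) is at least
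$$\Delta(\rho)=\tfrac12\big(1-p(\rho)+p(-\rho)\big).$$

To differentiate $p$ at $\rho\in(-1,1)$, write
$$X=\sqrt{|\rho|}\,W+\sqrt{1-|\rho|}\,X',\qquad Y=\operatorname{sign}(\rho)\sqrt{|\rho|}\,W+\sqrt{1-|\rho|}\,Y',$$
with $W$ a standard Gaussian independent of $(X',Y')$. If $X',Y'$ have correlation $x$, then $X,Y$ have correlation $\rho+(1-|\rho|)x$. The logarithmic derivative of the density of $(X',Y')$ at $x=0$ is $X'^TY'$. Thus
$$(1-|\rho|)\,p'(\rho)=\mathrm E\big[X'^TY'\,\mathbf 1\{u(X)^Tv(Y)>0\}\big],$$
with $X',Y'$ independent. We apply (1.4) for each fixed $W$, and average using the concavity of $J$. For some positive sequence $\beta_k\to0$ depending only on the tolerances, this gives:
$$(1-|\rho|)\,p'(\rho)\le\sqrt k\,\big(J(p(\rho))+\beta_k\big).\tag{1.9}$$

Now integrate from $-\rho$ to $\rho$. Among subintervals of $[0,1]$ of a given length, the one centred at $1/2$ minimises the integral of $1/(J+\beta_k)$. So whenever $0\le\rho<1$ and $\Delta(\rho)<1/2$:
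$$\int_{\Delta(\rho)}^{1/2}\frac{dx}{J(x)+\beta_k}\le\frac{\rho\sqrt k}{1-\rho}.\tag{1.10}$$

We claim that, uniformly in $\rho\in[0,1]$, $d$ and the maps,
$$\Delta(\rho)\ge\Phi(-\rho\sqrt k)-o(1).\tag{1.11}$$
Otherwise $\Delta(\rho)\le\Phi(-\rho\sqrt k)-c$ for some $c>0$ along a sequence with $k\to\infty$. Since $\Delta\ge0$, the numbers $\rho\sqrt k$ are bounded, and we may assume that they converge to some $L$. Then (1.10) gives $\int_{\Phi(-L)-c/2}^{1/2}dx/J(x)\le L$. This is impossible, because $\int_{\Phi(-L)}^{1/2}dx/J(x)=L$. Combining (1.11) with (1.8) yields (1.1). □

*Remark.* For maps into $\mathbb Z^k$ whose coordinates have $o(k^{1/5})$ binary digits, every nonzero cosine exceeds an admissible tolerance in absolute value. For such maps the lower bounds hold with no tolerance, a zero dot product being counted as a failure.

*Proof of part 2.* Put $\gamma=\cos\theta$, $h=(kd)^{-1/4}$ and $\rho=\min(\gamma+h,1)$. Draw $(\mathbf n,\mathbf m,\sigma)$ as in part 1, with $\rho$ in place of $\cos\theta$, and apply the maps to the normalised vectors. By (1.11), averaged over the maps, the pair misses $\sigma$ with probability at least
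$$\Phi(-\gamma\sqrt k)-(k/d)^{1/4}-o(1).$$

Each of $\|\mathbf n\|^2/d$, $\|\mathbf m\|^2/d$ and $\sigma\mathbf n^T\mathbf m/d$ has variance at most $2/d$. By Chebyshev's inequality, all three are within $h/2$ of their means with probability at least $1-24\sqrt{k/d}$. On this event $\sigma\mathbf n^T\mathbf m\ge\gamma\|\mathbf n\|\|\mathbf m\|$, and missing $\sigma$ is the same as being flipped. Now (1.8) gives (1.2). □

*Proof of part 3.* By (1.7), Gaussian projection flips a pair at an acute angle $\theta'\le\theta$ with probability
$$\Pr\Big[W\le-\chi_k\cot\theta'+\chi_{k-1}\,\eta_k\big/\sqrt{1-\eta_k^2}\Big]\le f_k(\theta)+o(1).$$
Obtuse pairs behave symmetrically. With (1.8) this gives the upper bound in (1.3).

The lower bound follows from part 2 with $d\to\infty$, once we know that $k^*\to\infty$ as $\gamma\to0$. For this, note that the second inequality in (1.5) bounds the left side of (1.4) by $C\sqrt k$ for every $k$ (see Step 1 in the proof of (1.4)). Hence $\Delta(\rho)\ge1/2-C\rho\sqrt k$. The argument of part 2 then gives $\delta\ge1/2-C\gamma\sqrt{k^*}$. ■

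### 1.3. Proof of Theorem 2

*Proof of part 1.* Set
$$b=\log(eM^2),\qquad s=N^{1/5},\qquad T=\lceil\sqrt{bs}\rceil,\qquad t=N/\sqrt{Ts}.$$
Since $b=o(s)$, we have $t\le N$ and:
$$b/T\to0,\qquad Tt=o(N),\qquad sN/t^{3/2}=(T/s)^{3/4}\to0.\tag{1.19}$$

**Step 1: construction of $A$.** Let $\kappa=M^{-2}$, and let $\nu$ be any law on the ball of radius $M$. Over positive definite matrices $Q$, maximise
$$\Psi(Q)=(\det Q)^{1/s}\int\exp\Big(-\frac{x^TQx+\kappa\operatorname{tr}Q}{s}\Big)\,d\nu(x).$$
A maximiser $Q$ exists, because $\Psi\le(e^{-\kappa\operatorname{tr}Q}\det Q)^{1/s}$. Let $\nu'$ be the law proportional to $e^{-x^TQx/s}\nu$. For $x\sim\nu'$ put
$$\Sigma=\mathrm E[xx^T],\qquad\xi=Q^{1/2}x,\qquad S=\mathrm E[\xi\xi^T].$$
The first-order condition at the maximum is $Q^{-1}=\Sigma+\kappa I$, that is, $S=I-\kappa Q\preceq I$.

Let $K$ be symmetric with operator norm at most $1/2$. The inequality $\Psi(Q^{1/2}(I-K)Q^{1/2})\le\Psi(Q)$ reads
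$$\mathrm E\exp\Big(\frac{\xi^TK\xi-\operatorname{tr}SK}{s}\Big)\le\exp\Big(\frac{-\operatorname{tr}K-\log\det(I-K)}{s}\Big)\le\exp\Big(\frac{\|K\|_F^2}{s}\Big).\tag{1.12}$$
Moreover $\det Q\le\kappa^{-N}$, and $\Psi(Q)\ge\Psi(\kappa I)\ge\kappa^{N/s}e^{-2N/s}$. Hence:
$$\int e^{-x^TQx/s}\,d\nu(x)\ge e^{-2Nb/s}.\tag{1.13}$$

Apply this to the law of $U$, and accept $U$ with probability $e^{-U^TQU/s}$. If it is rejected, repeat with the law of $U$ conditioned on the rejections so far. Let $A$ be the number of the attempt at which $U$ is accepted.

By (1.13), $\mathrm EA\le e^{2Nb/s}$. A positive integer variable has entropy at most $1+\log\mathrm EA$, so $\mathsf H(A)=o(N)$. Given $A$, the law of $U$ is the corresponding $\nu'$. From now on $Q$, $\Sigma$, $S$ and $\xi=Q^{1/2}U$ refer to this law, and (1.12) holds conditionally on $A$.

**Step 2: construction of $B$.** For a law $\mu$ of $V$, define a symmetric $r\times r$ matrix $G(\mu)$ by
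$$\lambda^TG(\mu)\lambda=\|\lambda\|^2+\operatorname{tr}\big(\Sigma\operatorname{Cov}_\mu(V\lambda)\big).$$
Then $0\le\log\det G(\mu)\le2rb$.

We make $T$ successive observations of $V$. Let $\mu_j$ be the law of $V$ given $A$ and the first $j$ observations, and let $G_j=G(\mu_j)$. Form the $N\times r$ matrix
$$\zeta=Q^{-1/2}(V-\mathrm E_{\mu_j}V)\,G_j^{-1/2}.$$
Each column has mean square at most 1 under $\mu_j$. Indeed, if $\lambda$ is the matching column of $G_j^{-1/2}$, that mean square is
$$\operatorname{tr}\big((\Sigma+\kappa I)\operatorname{Cov}_{\mu_j}(V\lambda)\big)\le\lambda^TG_j\lambda=1.$$

Observation $j+1$ is the pair $(\tau,\omega)$. Here $\tau$ is uniform on $[t,2t]$, and $\omega=\tau\zeta+\sqrt\tau W$ with $W$ a fresh standard Gaussian matrix. The new conditional law is $\mu_{j+1}=\mu^\omega$, where
$$d\mu^\omega\propto\exp\big(\operatorname{tr}(\omega^T\zeta)-\tau\|\zeta\|_F^2/2\big)\,d\mu_j.\tag{1.14}$$
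By (1.6), each observation carries at most $rt$ nats about $V$. Also, for fixed $\lambda\in\mathbb R^r$, the matrix $C_\lambda(\omega)=\operatorname{Cov}_{\mu^\omega}(\zeta\lambda)$ satisfies:
$$\mathrm E\|C_\lambda(\omega)\|_F^2\le r\|\lambda\|^4/t.\tag{1.15}$$

Choose a deterministic $j<T$ with $\mathrm E[\log\det G_j-\log\det G_{j+1}]\le2rb/T$. Let $B$ consist of the first $j+1$ observations. Then $\mathsf I(V;B\mid A)\le rTt=o(N)$. Given $A$, the vector $U$ is independent of $(V,B)$, so the matrix $G$ in the theorem is $G_{j+1}$.

Put $\Gamma=G_j^{-1/2}G_{j+1}G_j^{-1/2}$. The law of total variance gives $\mathrm E\operatorname{tr}\Gamma\le r$, and therefore
$$\mathrm E[\operatorname{tr}\Gamma-r-\log\det\Gamma]\le2rb/T\to0.$$
As $x-1-\log x$ is at least a constant multiple of $\min(|x-1|,|x-1|^2)$, we obtain $\mathrm E\|\Gamma-I\|_F\to0$. Write $q=\lambda^T(I-G_j^{-1})\lambda$, which lies in $[0,\|\lambda\|^2]$. Since $\operatorname{tr}SC_\lambda(\omega)=\lambda^T(\Gamma-G_j^{-1})\lambda$, we conclude that:
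$$\mathrm E\,|\operatorname{tr}SC_\lambda(\omega)-q|\to0.\tag{1.16}$$

**Step 3: the tilts have the same variance.** Fix $\lambda$. Implied constants in this step may depend on $\lambda$ and $r$. Define
$$g(x)=\log\int e^{x\,\xi^T\zeta\lambda}\,d\mu^\omega.$$
By (1.14), tilting $\mu^\omega$ by $e^{x\xi^T\zeta\lambda}$ produces $\mu^{\omega'}$, where $\omega'=\omega+x\xi\lambda^T$. Hence $g''(x)=\xi^TC_\lambda(\omega')\xi$. We claim that:
$$\sup_{0\le x\le1}\mathrm E\,|g''(x)-q|\to0.\tag{1.17}$$

Condition on $A$, the first $j$ observations and $\tau$. Then $\xi$ and $\omega$ are independent. Write $\mathrm E_0$ and $\|\cdot\|_2$ for expectation and $L^2$ norm under their product law. Let $\mathcal L(\xi,\omega)$ be the density of the law of $(\xi,\omega')$ relative to this product law. Let $\ell(\omega)$ be the density of the law of $\omega'$ relative to that of $\omega$, so that $\ell$ is the average of $\mathcal L$ over $\xi$.

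Revealing $\zeta$ can only increase the second moments of these densities. Once it is revealed, we are comparing $\sqrt\tau W+x\xi\lambda^T$ with $\sqrt\tau W$. Put $c=x^2\|\lambda\|^2/\tau=O(1/t)$, and let $\xi'$ be an independent copy of $\xi$. A Gaussian integral, followed by (A.1) and (A.2), gives for large $N$:
$$\|\mathcal L\|_2^2\le\mathrm E\,e^{c\|\xi\|^2}\le e^{2cN},\qquad\|\ell-1\|_2^2\le\mathrm E\,e^{c\,\xi^T\xi'}-1=O(sN/t^2)=o(1).\tag{1.18}$$

Abbreviate $C_\lambda=C_\lambda(\omega)$ and $a^2=\mathrm E_0\|C_\lambda\|_F^2$. The conditional expectation of $|g''(x)-q|$ is at most
$$\mathrm E_0\big[\mathcal L\,|\xi^TC_\lambda\xi-\operatorname{tr}SC_\lambda|\big]+\mathrm E_0\big[\ell\,|\operatorname{tr}SC_\lambda-q|\big].$$

For the first term put
$$D=\frac{|\xi^TC_\lambda\xi-\operatorname{tr}SC_\lambda|}{2s\|C_\lambda\|_F},$$
with $D=0$ if $C_\lambda=0$. Apply (1.12) with $K=\pm C_\lambda/(2\|C_\lambda\|_F)$. This gives $\mathrm E_0[e^D\mid\omega]\le3$, and so $\mathrm E_0[D^2\mathbf 1\{D>z\}\mid\omega]\le Ce^{-z/2}$. Split according to whether $D$ exceeds $z=4cN$, and use Cauchy–Schwarz on each piece. The first term is then at most
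$$2sa\big(z\|\ell\|_2+Ce^{-z/4}\|\mathcal L\|_2\big)=O(saN/t).$$

Since $|\operatorname{tr}SC_\lambda|\le\sqrt N\|C_\lambda\|_F$, the second term is at most
$$\mathrm E_0|\operatorname{tr}SC_\lambda-q|+\|\ell-1\|_2\big(\sqrt N\,a+\|\lambda\|^2\big).$$

Now remove the conditioning. By (1.15), $\mathrm Ea=O(t^{-1/2})$. Together with (1.16) and (1.18), this bounds the sum of the two terms by $O(sN/t^{3/2})+o(1)$. That tends to zero by (1.19), which proves (1.17).

**Step 4: conclusion.** Taylor's formula and (1.17) show that $g(1)-g'(0)-q/2\to0$ in probability. The logarithm of the moment generating function of $G_j^{-1/2}(F-\bar F)$ at $\lambda$, given $(U,A,B)$, is
$$g(1)-g'(0)+\tfrac12\lambda^TG_j^{-1}\lambda,$$
the last term coming from $Z$. It therefore tends to $\|\lambda\|^2/2$ in probability, for every fixed $\lambda$.

Convergence of moment generating functions to that of $\mathcal N(0,I_r)$ at all rational points implies weak convergence and convergence of second moments, hence convergence in 2-Wasserstein distance. Only countably many points are involved, so this implication carries over to convergence in probability. Finally, $O=G_{j+1}^{-1/2}G_j^{1/2}$ satisfies $O^TO=\Gamma^{-1}\to I$ in probability, so we may replace $G_j$ by $G_{j+1}=G$. □

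*Proof of part 2.* It suffices to consider an arbitrary sequence of instances with $k\to\infty$. Fix $\epsilon\in(0,1)$, and write $\epsilon'=\epsilon\sqrt{\log(2/\epsilon)}$.

**Step 1: reduction to $O(k)$ Gaussian coordinates.** For each value $u$ of $u(X)$, let
$$w(u)=\mathrm E[Y\,\mathbf 1\{u^Tv(Y)>0\}].$$
The events appearing here form a finite class of VC dimension at most $k$. By Bessel's inequality, $\|w(u)-w(u')\|$ is at most the $L^2$ distance between their indicators. So (1.5) applies to the process $X^TPw(u)$, for any orthogonal projector $P$. In particular
$$\mathrm E[X^TY\mathbf 1_{\mathcal E}]=\mathrm E[X^Tw(u(X))]\le C\sqrt k,$$
which is the bound used in part 3 of Theorem 1.

Let $\hat u$ be a point nearest to $u(X)$ in an $\epsilon$-net for this class, and put $\hat X=\mathrm E[X\mid\hat u]$. By (A.3),
$$\mathrm E\|\hat X\|^2\le2\mathsf H(\hat u)\le Ck\log(2/\epsilon).$$
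Let $P$ project onto the span of the eigenvectors of $\mathrm E[\hat X\hat X^T]$ with eigenvalue at most $\epsilon^2$. Then $I-P$ has rank $d'\le Ck\epsilon^{-2}\log(2/\epsilon)$. Using (1.5) and then Cauchy–Schwarz:
$$\begin{aligned}\mathrm E[X^TPY\mathbf 1_{\mathcal E}]&\le\mathrm E[X^TPw(\hat u)]+C\epsilon'\sqrt k\\&=\mathrm E[\hat X^TPw(\hat u)]+C\epsilon'\sqrt k\\&\le\mathrm E[\hat X^TPY\mathbf 1_{\mathcal E}]+C\epsilon'\sqrt k.\end{aligned}$$
The last expectation equals $\mathrm E[Y^Tw'(v(Y))]$, where $w'(v)=\mathrm E[P\hat X\,\mathbf 1\{u(X)^Tv>0\}]$. The map $h\mapsto\mathrm E[P\hat Xh]$ has norm at most $\epsilon$ on $L^2$. Applying (1.5) with the roles of $X$ and $Y$ exchanged therefore bounds this expectation by $C\epsilon\sqrt k$.

Regard $(I-P)X$ and $(I-P)Y$ as standard Gaussians in $\mathbb R^{d'}$. Replace each by zero when its length exceeds $k$, and call the results $\tilde X,\tilde Y$. As $d'=O(k)$, this truncation changes the expectation by $O(1)$. Since $\epsilon$ is arbitrary, it remains to show, for fixed $\epsilon$, that:
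$$\mathrm E[\tilde X^T\tilde Y\,\mathbf 1_{\mathcal E}]\le\sqrt k\,J(\Pr[\mathcal E])+o(\sqrt k).\tag{1.20}$$

**Step 2: conditioning.** Write $u=u(X)$ and $v=v(Y)$. Apply part 1 with $N=k+d'$ and $r=2$ to
$$U=\begin{pmatrix}u\\\tilde X\end{pmatrix},\qquad V=\begin{pmatrix}kv&0\\0&\tilde Y\end{pmatrix}.$$
Then $F_1=k\,u^Tv+Z_1$ and $F_2=\tilde X^T\tilde Y+Z_2$, with $\mathrm EF_2^2\le d'+1$. Because $u^Tv$ is an integer, the event $\mathcal E'=\{F_1>k/2\}$ agrees with $\mathcal E$ unless $|Z_1|\ge k/2$. Put $\pi=\Pr[\mathcal E'\mid U,A,B]$. Up to $o(1)$, the left side of (1.20) is
$$\mathrm E[F_2\mathbf 1_{\mathcal E'}]=\mathrm E[\bar F_2\,\pi]+\mathrm E\operatorname{Cov}(F_2,\mathbf 1_{\mathcal E'}\mid U,A,B).\tag{1.21}$$

Define
$$\Sigma_X=\mathrm E[\tilde X\tilde X^T\mid A],\qquad\Sigma_Y=\mathrm E[\tilde Y\tilde Y^T\mid A,B],\qquad\bar Y=\mathrm E[\tilde Y\mid A,B].$$
Let $\Delta_X$ and $\Delta_Y$ be the traces of the positive parts of $\Sigma_X-I$ and $\Sigma_Y-I$. The variables $A$ and $(A,B)$ carry $o(k)$ nats about $X$ and $Y$ respectively, so (A.3) gives:
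$$\mathrm E\big[\Delta_X+\Delta_Y+\|\bar Y\|^2\big]=o(k).\tag{1.22}$$
As $A$ is independent of $Y$, we also have $\mathrm E[\bar Y\bar Y^T\mid A]\preceq\mathrm E[\Sigma_Y\mid A]\preceq I$.

Given $A$, the two factors of $\bar F_2=\tilde X^T\bar Y$ are independent. Thus
$$\mathrm E\bar F_2^2=\mathrm E\operatorname{tr}\big(\Sigma_X\,\mathrm E[\bar Y\bar Y^T\mid A]\big)\le\mathrm E\|\bar Y\|^2+\mathrm E\Delta_X=o(k),$$
and the first term on the right of (1.21) is $o(\sqrt k)$.

By part 1 and (A.4), outside an event of probability $o(1)$ the conditional covariance in (1.21) equals
$$J(\pi)\,G_{12}/\sqrt{G_{11}}+o(1)\sqrt{G_{22}},$$
with a deterministic bound on the $o(1)$. We have $\mathrm EG_{22}\le d'+1$, and by Cauchy–Schwarz the exceptional event contributes $o(\sqrt k)$. Hence:
$$\mathrm E[\tilde X^T\tilde Y\mathbf 1_{\mathcal E}]\le\mathrm E\Big[J(\pi)\frac{|G_{12}|}{\sqrt{G_{11}}}\Big]+o(\sqrt k).\tag{1.23}$$

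**Step 3: use of the rank.** Let $\Sigma_u=\mathrm E[uu^T\mid A]$ and $C_v=\operatorname{Cov}(v\mid A,B)$. Taking Schur complements, there are $d'\times k$ matrices $\alpha$ and $\beta$, with $\alpha$ depending only on $A$, such that
$$\mathrm E[\tilde Xu^T\mid A]=\alpha\Sigma_u^{1/2},\quad\alpha\alpha^T\preceq\Sigma_X,\qquad\operatorname{Cov}(\tilde Y,v\mid A,B)=\beta C_v^{1/2},\quad\beta\beta^T\preceq\Sigma_Y.$$
Now $G_{11}=1+k^2\|\Sigma_u^{1/2}C_v^{1/2}\|_F^2$ and $G_{12}=k\operatorname{tr}(\beta^T\alpha\,\Sigma_u^{1/2}C_v^{1/2})$. Therefore
$$|G_{12}|/\sqrt{G_{11}}\le\|\beta^T\alpha\|_F\le\|\Sigma_Y^{1/2}\Pi\alpha\|_F+\|\Sigma_Y^{1/2}(I-\Pi)\alpha\|_F,$$
where $\Pi$ projects onto the span of the eigenvectors of $\Sigma_X$ with eigenvalue at most 2.

The matrix $\Pi\alpha\alpha^T\Pi$ has operator norm at most 2. Its trace is at most $k+\Delta_X$, because $\alpha\alpha^T\preceq\Sigma_X$ has rank at most $k$. So the square of the first summand is at most $k+\Delta_X+2\Delta_Y$. Given $A$, the square of the second summand has mean at most $\operatorname{tr}((I-\Pi)\Sigma_X)\le2\Delta_X$. By (1.22):
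$$\mathrm E\big(|G_{12}|/\sqrt{G_{11}}-\sqrt k\big)_+=o(\sqrt k).$$
Substitute this in (1.23), and use that $J$ is bounded and that $\mathrm EJ(\pi)\le J(\Pr[\mathcal E'])=J(\Pr[\mathcal E])+o(1)$. This gives (1.20). ■

### 1.4. Geometric Interpretation

As shown in [8], $f_k(\theta)$ is the measure of a cap of angular radius $\theta$ in the sphere $S^k$. Its derivative in $\theta$ is the boundary measure of that cap. For a cap of measure $p$, this boundary measure is asymptotically $\sqrt k\,J(p)$.

Inequality (1.9) can thus be read as a comparison with caps. Near a right angle, as the two vectors are turned towards each other, the probability that their images are acute grows asymptotically no faster than a cap of the same measure whose radius increases at the same rate. Gaussian projection follows the growing cap exactly.

## 2. Discussion

Durrant and Kabán computed $f_k$ in [8], extending the case $k=1$ of Goemans and Williamson [12], and used it to bound the error of compressed linear classifiers [16]. They suggested choosing $k$ to meet a prescribed flip probability. Theorem 1 shows that at small margins this choice is asymptotically the best possible, subject to the tolerance. In part 1 one may regard $\mathbf n$ as the true classifier, $(\mathbf m,\sigma)$ as a labelled point, $\psi$ as any feature map, and $\varphi(\mathbf n)$ as a linear classifier fitted afresh in the feature space. Neither nonlinear features nor refitting improves on the flip probability by more than $o(1)$.

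For $k=1$, inequality (1.1) holds with no error and no tolerance, by Borell's theorem [4]. For general $k$, the quantity $k^*$ is a finite-precision version of probabilistic sign-rank [1], and is closely related to probabilistic dimension complexity [17]. Random projection gives the upper bound $O(\gamma^{-2}\log(1/\delta))$, see [2, 6], and a VC argument gives a lower bound of order $\gamma^{-2}$. We know of no earlier lower bound for nonlinear maps which has the correct constant, or the correct dependence on a fixed $\delta$.

The nearest results that we know concern other models. Topological and geometric lower bounds are available for deterministic embeddings, when no error is allowed [14, 6] or when the error must be small for every realisable distribution [3]. For preserving distances, the Johnson–Lindenstrauss dimension is optimal in order among nonlinear maps [18], and its sharp constant is known for random linear maps [5]. Hadar, Liu, Polyanskiy and Shayevitz [13] proved sharp bounds for estimating a small correlation from a limited number of communicated bits. Those bounds do not give (1.4), since each of our $k$ coordinates may hold a growing number of bits.

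Part 1 of Theorem 2 is related to the normality of typical projections [7], and to the central limit theorem for dot products of log-concave vectors [15]. Those results make structural assumptions on the distributions, which we replace by conditioning. The proof borrows several ideas. Gaussian observations, and the choice of a round at which a potential hardly moves, come from stochastic localisation and pinning arguments [9, 10]. The determinant maximisation in Step 1 is in the spirit of Forster's normalisation [11]. Lovett's theorem [19], that Boolean matrices of rank $k$ can be computed with $O(\sqrt k\log k)$ bits of communication, is an earlier instance of a low-rank matrix being simplified by far fewer than $k$ bits.

Two limitations remain. First, we have not proved Theorem 1 with $\eta_k=0$. The tolerance bounds the number of scales on which the images can carry information, and Steps 1 and 2 of the normality proof both need such a bound. We do not expect the exponent $1/5$ to be sharp. Secondly, the error $\varepsilon_k$ is additive and no rate is given. The theorem therefore identifies the optimal flip probability when $\sqrt k\cos\theta$ stays bounded, but not its order of magnitude when $f_k(\theta)\to0$.

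## Appendix

*Exponential moments.* Let $\xi$ satisfy (1.12), with $S\preceq I$ and $1\le s\le N/4$. Taking $K=csI$ gives, for $0\le cs\le1/2$:
$$\mathrm E\,e^{c\|\xi\|^2}\le e^{cN+c^2sN}\le e^{2cN}.\tag{A.1}$$

Next let $\xi'$ be an independent copy of $\xi$, and suppose that $c\ge0$ and $sc^2N\le1$. Put $z=c\,\xi^T\xi'$ and $y=(\xi^T\xi')^2/(2s\|\xi'\|^2)$, with $y=0$ if $\xi'=0$. Inequality (1.12) with $K=\xi'\xi'^T/(2\|\xi'\|^2)$ gives $\mathrm E[e^y\mid\xi']\le e$.

We have $z^2=2sc^2\|\xi'\|^2y$ and $|z|\le y/2+sc^2\|\xi'\|^2$. Using $y\le e^{y/2}$ and $\|\xi'\|^2\le Ne^{\|\xi'\|^2/N}$, we obtain
$$z^2e^{|z|}\le2sc^2N\,e^y\,e^{2\|\xi'\|^2/N}.$$
Since $e^z\le1+z+z^2e^{|z|}$ and $\mathrm Ez=c\|\mathrm E\xi\|^2\le c$, inequality (A.1) yields:
$$\mathrm E\,e^{c\,\xi^T\xi'}\le1+c+2e^5sc^2N.\tag{A.2}$$

*Conditioning a Gaussian vector.* Let $X\sim\mathcal N(0,I_n)$, and let $\tilde X$ be either $X$ or $X\mathbf 1\{\|X\|\le k\}$. By symmetry, $\mathrm E\,e^{a^T\tilde X}\le e^{\|a\|^2/2}$. For an orthogonal projector $P$ and $0<h\le1/4$, the chi-squared moment generating function gives
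$$\mathrm E\exp\big(h(\|P\tilde X\|^2-\operatorname{tr}P)\big)\le e^{2h^2n}.$$

Let $\Omega$ be any random variable. The Gibbs variational inequality says that $\mathrm E[g(X)\mid\Omega]$ is at most $\log\mathrm E\,e^{g(X)}$ plus the relative entropy of the conditional law of $X$. For each value of $\Omega$, apply it with $a=\mathrm E[\tilde X\mid\Omega]$, and with $P$ the projector onto the positive part of $\mathrm E[\tilde X\tilde X^T\mid\Omega]-I$. Averaging over $\Omega$ gives:
$$\mathrm E\big\|\mathrm E[\tilde X\mid\Omega]\big\|^2\le2\,\mathsf I(X;\Omega),\qquad\mathrm E\operatorname{tr}\big(\mathrm E[\tilde X\tilde X^T\mid\Omega]-I\big)_+\le\frac{\mathsf I(X;\Omega)}h+2hn.\tag{A.3}$$
If $n=O(k)$ and $\mathsf I(X;\Omega)=o(k)$, letting $h\to0$ slowly makes both bounds $o(k)$.

*Half-spaces.* Let $W$ be coupled to a standard Gaussian $W'$ with $\mathrm E\|W-W'\|^2\le\delta^2$. Let $\mathbf e,\mathbf e'$ be unit vectors and $x\in\mathbb R$. The events $\{\mathbf e^TW>x\}$ and $\{\mathbf e^TW'>x\}$ can differ only if $|\mathbf e^TW'-x|\le\delta^{2/3}$ or $\|W-W'\|>\delta^{2/3}$. This has probability at most $2\delta^{2/3}$.

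For the Gaussian, $\mathrm E[\mathbf e'^TW'\,\mathbf 1\{\mathbf e^TW'>x\}]=\mathbf e^T\mathbf e'\,\Phi'(x)$. By Cauchy–Schwarz and the uniform continuity of $J$, uniformly in $\mathbf e$, $\mathbf e'$ and $x$ as $\delta\to0$:
$$\mathrm E\big[\mathbf e'^TW\,\mathbf 1\{\mathbf e^TW>x\}\big]=\mathbf e^T\mathbf e'\,J\big(\Pr[\mathbf e^TW>x]\big)+o(1).\tag{A.4}$$
In the proof of (1.23) we take $W=G^{-1/2}(F-\bar F)$, and let $\mathbf e,\mathbf e'$ be the normalised columns of $G^{1/2}$. Then $\mathbf e^T\mathbf e'=G_{12}/\sqrt{G_{11}G_{22}}$.
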